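# Nearly Quadratic Tverberg Numbers and the Cost of Radon Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many hypotheses are needed before a single aggregate lies in the convex hulls of $k$ disjoint groups of them. In a space with Radon number $r$, a Radon machine of height two reaches $k=4$ with $r^2$ hypotheses. The weak Eckhoff conjecture predicts that $O(kr)$ always suffice. We show that the conjecture fails for every $k\ge3$ and that the Radon machine of height two is optimal up to a factor $O(\log r)$. Our examples are finite classes of binary classifiers with Radon number at most $r$ that require $\Omega\big(kr^2/(\log r\cdot\log\min\{k,r\})\big)$ hypotheses. For classes of classifiers, this determines the worst case for all $k\ge 3$ simultaneously: it is $kr^2$, up to factors polylogarithmic in $r$.

## 1 Introduction

This paper proves a nearly tight lower bound on the cost of aggregating hypotheses in abstract convexity spaces. The Radon machine of Kamp, Boley, Missura, and Gärtner [11] trains weak hypotheses in parallel and combines them by iterated Radon points. It needs only a notion of convexity with finite Radon number, and its authors propose to take it beyond Euclidean spaces. Every weak hypothesis consumes a processing unit and a share of the data, so it matters whether a better scheme could do with fewer. In Euclidean spaces it can. We show that, at the level of generality for which the machine is designed, its first two levels can hardly be improved.

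A *convexity space* is a set $\mathcal F$ together with a family of subsets, called convex, that contains $\emptyset$ and $\mathcal F$ and is closed under intersections. The hull $\langle S\rangle$ is the smallest convex set containing $S$. Given a list $f_1,\dots,f_N\in\mathcal F$, an *aggregate of order $k$*, or Tverberg point, is an element of

$$\bigcap_{c=1}^k\langle\{f_i:i\in I_c\}\rangle$$

for some partition $I_1,\dots,I_k$ of $\{1,\dots,N\}$. The *Tverberg number* $r_k$ is the least $N$ for which every list of length $N$ has such an aggregate. The *Radon number* is $r=r_2$. We write $\operatorname{ld}$ for $\log_2$.

The order measures the reliability of an aggregate. If the regret has convex sublevel sets, then each group $I_c$ contains a hypothesis whose regret is at least that of the aggregate [11]. An aggregate of order $k$ is therefore bad only if $k$ of the weak hypotheses are bad. A Radon machine of height $h$ produces an aggregate of order $2^h$ from $r^h$ hypotheses, which is Jamison's bound [10]. In particular,

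$$r_3\le r_4\le r^2. \tag{1}$$

In Euclidean spaces, Tverberg's theorem [18] gives the much smaller value $r_k=(r-1)(k-1)+1$. The *weak Eckhoff conjecture* asserts that $r_k=O(kr)$ in every convexity space.

Our main contribution is to construct, for all large $r$ and all $k\ge3$, a space with Radon number at most $r$ and

$$r_k>\frac{c\,k\,r^2}{\operatorname{ld}r\cdot\operatorname{ld}\min\{k,r\}}, \tag{2}$$

where $c>0$ is an absolute constant. Thus the exponent in Equation 1 is the true one. The spaces are finite classes of binary classifiers, and their convex sets are the version spaces.

The difficulty is that a small Radon number is a closure condition. Any $r$ hypotheses need a Radon point, these points need Radon points in turn, and none of them may be an aggregate of order $k$ of the original list. In Section 2 we obtain a closed class in one step, by forbidding a random collection of conjunctions. In Section 3 we derive Equation 2 and compare it with an upper bound for all classes of classifiers.

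The growth of $r_k$ has been studied since the 1970s [4, 7], and the weak Eckhoff conjecture is listed as open in recent work [5, 12]. The published lower bounds we know of are linear in $r$. We discuss the scope of our result in Section 4 and its history in Section 5.

## 2 From Random Tests to Small Radon Numbers

A *class of classifiers* is a set $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ on a non-empty input space $\mathcal X$. Its convex sets are the version spaces, that is, the sets of all members consistent with some set of labelled inputs. Hence

$$\langle S\rangle=\{f\in\mathcal F:\text{for every }x\in\mathcal X\text{ there is }f'\in S\text{ with }f'(x)=f(x)\}. \tag{3}$$

We construct a class whose members all have a certain property, and which contains every classifier that has this property many times over.

**Definition 1.** A *block system* on $\mathcal X$ is a sequence $E_1,\dots,E_L$ of families of subsets of $\mathcal X$. These subsets are called *entries* and have at most three elements each. A classifier $f$ *accepts* an entry if it equals $1$ on all its elements. Let $a_j(f)$ be the number of entries of $E_j$ accepted by $f$. We say that $f$ *vetoes* block $j$ if $a_j(f)=0$. The system is *small* if

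$$L\ge16,\qquad|\mathcal X|\le2^L,\qquad|E_j|\le2^{L/2}\ \text{ for all }j.$$

Fix a small block system and put $R=20L$ and $q=2^{-5L}$. A *test* is a sequence $\tau=(\tau_1,\dots,\tau_L)$ with $\tau_j\in E_j\cup\{*\}$, where $*$ is a wildcard. A classifier accepts $\tau$ if it accepts every $\tau_j\ne *$. A test with $\ell$ wildcards has *weight* $w(\tau)=q^\ell$, and the weight of a set of tests is the sum of their weights. The tests accepted by $f$ have total weight

$$W(f)=\prod_{j=1}^L\big(q+a_j(f)\big). \tag{4}$$

> **Algorithm 1: Random class**
>
> **Input:** a small block system on $\mathcal X$
>
> 1. **select** every test $\tau$ independently with probability $w(\tau)$
> 2. $\mathcal T\leftarrow$ the set of selected tests
> 3. **return** $\mathcal G=\{f\in\{0,1\}^{\mathcal X}: f\text{ accepts no test in }\mathcal T\}$

We next describe candidates for Radon points. For classifiers $f_1,\dots,f_n$, let $Z(x)=\{i:f_i(x)=0\}$. A vector $\sigma\in\{0,1\}^n$ splits the indices into two *sides*. Define the classifier $g_\sigma$ by

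$$g_\sigma(x)=1\quad\Longleftrightarrow\quad\sigma\text{ is constant on }Z(x), \tag{5}$$

which includes the case $Z(x)=\emptyset$. Call $\sigma$ *admissible* if both sides are non-empty and neither side equals any $Z(x)$. At most $2|\mathcal X|+2\le2^{L+2}$ vectors are not admissible.

If $g_\sigma(x)=0$, both sides meet $Z(x)$. If $g_\sigma(x)=1$ and $\sigma$ is admissible, both sides contain an index outside $Z(x)$. By Equation 3, therefore, *for admissible $\sigma$, the classifier $g_\sigma$ is a Radon point of $f_1,\dots,f_n$ in every class that contains all of these classifiers.*

It remains to find a candidate that accepts no selected test. The next proposition controls the tests that a candidate accepts although none of the $f_i$ does.

**Proposition 2.** *Consider a small block system and classifiers $f_1,\dots,f_R$. For $\sigma\in\{0,1\}^R$, let $\mathcal N_\sigma$ be the set of tests accepted by $g_\sigma$ and by none of the $f_i$. Then:*

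*(a) every test lies in $\mathcal N_\sigma$ for at most $8^L$ vectors $\sigma$;*

*(b) at least half of all vectors $\sigma$ satisfy $w(\mathcal N_\sigma)\le2^{-5L}\max_iW(f_i)$.*

By (b), many candidates are unlikely to be eliminated, provided the $W(f_i)$ are moderate. By (a), one test eliminates only a tiny fraction of the candidates. The chance that all are eliminated is then doubly exponentially small, which permits a union bound over all lists of classifiers.

**Theorem 3.** *For every small block system there is a class $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ such that*

*(i) every member of $\mathcal G$ vetoes at least one block;*

*(ii) every classifier that vetoes at least $L/8$ blocks belongs to $\mathcal G$;*

*(iii) the Radon number of $\mathcal G$ is at most $20L$.*

Both statements are proved in Section 6. Note that an entry may carry a number of bits linear in $L$, so a test may carry quadratically many, while the Radon number stays linear. In the next section we turn this gap into a lower bound.

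## 3 Aggregation Complexity

We first bound the number of weak hypotheses from below and then from above.

Take a set $V$ and $L$ overlapping subsets $B_1,\dots,B_L$. The entries of block $j$ encode triples of disjoint subsets of $B_j$. To each $v\in V$ we attach a classifier $f_v$ such that an aggregate of order three of the $f_v$ accepts an entry in every block. By Theorem 3(i), no such aggregate lies in $\mathcal G$.

On the other hand, a candidate $g_\sigma$ formed from some of the $f_v$ vetoes every block that meets both sides. If the $B_j$ are well spread, any $2L$ elements can be split so that this happens in $L/8$ blocks, and Theorem 3(ii) supplies their Radon point. Random subsets of size proportional to $L$ are sufficiently well spread for $|V|$ up to order $L^2/\log L$. Extending this argument to all $k$ gives our main result.

**Theorem 4.** *There are constants $c>0$ and $r_0$ such that for all $r\ge r_0$ and $k\ge3$, some finite class of classifiers with Radon number at most $r$ contains a list of at least*

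$$\frac{c\,k\,r^2}{\operatorname{ld}r\cdot\operatorname{ld}\min\{k,r\}}$$

*distinct hypotheses that has no aggregate of order $k$.*

The proof is in Appendix A.1. The corresponding upper bounds follow from known arguments, which we recall in Appendix A.2 without claiming novelty.

**Proposition 5.** *Every convexity space with Radon number at most $r$ satisfies $r_3\le r_4\le r^2$. Every class of classifiers with Radon number at most $r$ satisfies $r_k\le Ckr^2\operatorname{ld}r$, where $C$ is an absolute constant.*

Let $T(r,k)$ be the largest Tverberg number $r_k$ of a convexity space with Radon number at most $r$. Let $T_{\rm cl}(r,k)$ be the same quantity for classes of classifiers. Theorem 4 and Proposition 5 combine as follows.

**Corollary 6.** *There are constants $c,C>0$ such that for all $r\ge r_0$ and $k\ge3$,*

$$\frac{c\,r^2}{\operatorname{ld}r}\le T(r,3)\le T(r,4)\le r^2
\qquad\text{and}\qquad
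\frac{c\,k\,r^2}{\operatorname{ld}^2r}\le T_{\rm cl}(r,k)\le C\,k\,r^2\operatorname{ld}r .$$

*In particular, the weak Eckhoff conjecture is false for every $k\ge3$.*

Consider any scheme that must return an aggregate of order four, whatever its base learner outputs. In the worst case it needs $\Omega(r^2/\log r)$ weak hypotheses, even with unlimited computation for the aggregation. The Radon machine of height two uses $r^2$.

## 4 Discussion and Future Work

We measured an aggregate by the number of disjoint groups that support it. **Does the lower bound apply to every way of increasing confidence?** It does not. By Levi's theorem [13], any $(r-1)(k-1)+1$ hypotheses admit a point that stays in their hull after any $k-1$ are removed. Such a centre point gives the same guarantee on the regret. A Tverberg partition also certifies that guarantee through just $k$ hull memberships [14]. In Euclidean spaces this certificate requires no additional hypotheses. In our classes it requires almost $r$ times as many.

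Linear bounds are known for some separable spaces. **Why do they not apply here?** A half-space is a convex set with convex complement. If any two disjoint convex sets can be separated by a half-space, then $r_k=O(rk^2\log k)$ [1]. Classes of classifiers satisfy the weaker axiom used in [15]: a half-space separates a convex set from any *point* outside it. Corollary 6 shows that the worst-case value of $r_3$ changes from linear to nearly quadratic between these two axioms.

The Radon machine can have any height. **Is it also nearly optimal above height two?** Not for classes of classifiers, where $O(2^hr^2\log r)$ hypotheses can replace its $r^h$. For arbitrary convexity spaces and $k\ge5$, we prove only the lower bound.

Our bounds for $k=3$ differ by one logarithm. **Can it be removed?** It arises because any half of the sets $B_j$ must cover almost all of $V$, for which we place a typical element in logarithmically many of them. We leave open whether $T(r,3)=\Theta(r^2)$. Since Algorithm 1 is randomised and its output is very large, explicit examples would also be of interest.

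## 5 Conclusion and Related Work

We addressed the question: *How many hypotheses does the Radon number alone require for an aggregate of order $k$?* For orders three and four the answer is $r^{2-o(1)}$. For classes of classifiers it is $kr^{2\pm o(1)}$ at every order $k\geq 3$.

Calder [4] and Eckhoff [7] asked whether Tverberg's value $(r-1)(k-1)+1$ is an upper bound in every convexity space. Jamison [10] confirmed this for $r=3$ and proved $r_k\le r^{\lceil\operatorname{ld}k\rceil}$ in general. The same iteration underlies the centre point algorithm of Clarkson et al. [6] and the Radon machine [11].

The closest earlier lower bound is due to Bukh [3], who refuted the exact conjecture with spaces having $r=4$ and $r_k\ge3k-1$, one more than predicted. We borrow from his work the view of a point as the family of sets whose hulls contain it. Our use of an expected number of violated constraints as a potential is in the spirit of Erdős and Selfridge [8]. The sets $B_j$ form a random disperser, as in Sipser [17].

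Using the fractional Helly theorem of Holmsen and Lee [9], Pálvölgyi [16] proved that $r_k$ is linear in $k$ for fixed $r$, and asked whether the coefficient can be linear in $r$. Theorem 4 shows that it must be at least of order $r^2/\log^2r$. Upper bounds under separation axioms were developed by Alon and Smorodinsky [1], Keller and Smorodinsky [12], and Cho, Holmsen, Jung, and Liu [5]. Proposition 5 belongs to this line of work. Our examples show that, under separation of points from convex sets, a quadratic dependence on $r$ is unavoidable up to logarithmic factors.

## 6 Proof of Proposition 2 and Theorem 3

We begin by counting the splits whose candidate equals $1$ on given inputs. For classifiers $f_1,\dots,f_R$ and $Y\subseteq\mathcal X$, put

$$\nu(Y)=\Big|\bigcup_{x\in Y}Z(x)\Big|.$$

For an entry $e$, the value $\nu(e)$ is the number of $f_i$ that do not accept $e$.

**Lemma 7.** *At most $2^{|Y|+R-\nu(Y)}$ vectors $\sigma\in\{0,1\}^R$ satisfy $g_\sigma(x)=1$ for all $x\in Y$.*

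*Proof.* Such a $\sigma$ is constant on $Z(x)$ for each $x\in Y$. There are at most $2^{|Y|}$ choices for these constants, and each choice fixes $\nu(Y)$ coordinates of $\sigma$. ∎

*Proof of Proposition 2.* (a) A test accepted by some $f_i$ lies in no $\mathcal N_\sigma$. For any other test, let $Y$ be the union of its entries. Then $|Y|\le3L$ and $\nu(Y)=R$, so Lemma 7 gives the claim.

(b) Let $\sigma$ be uniformly random, and define

$$P_j(\sigma)=q+\sum_{\substack{e\in E_j\\ g_\sigma\text{ accepts }e}}2^{\nu(e)/2}.$$

With the convention $\nu(*)=0$, expanding the product gives

$$\prod_{j=1}^LP_j(\sigma)=\sum_{\tau\text{ accepted by }g_\sigma}w(\tau)\,2^{\sum_j\nu(\tau_j)/2}.$$

If $\tau\in\mathcal N_\sigma$, every $f_i$ fails to accept some entry of $\tau$, so $\sum_j\nu(\tau_j)\ge R$. Therefore

$$w(\mathcal N_\sigma)\le2^{-R/2}\prod_{j=1}^LP_j(\sigma). \tag{6}$$

Fix a block $j$. By Lemma 7, $g_\sigma$ accepts an entry $e$ with probability at most $8\cdot2^{-\nu(e)}$. Hence

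$$\mathbb E P_j\le8\Big(q+\sum_{e\in E_j}2^{-\nu(e)/2}\Big).$$

Define functions $\varphi_1,\dots,\varphi_R$ on $E_j\cup\{*\}$ by

$$\varphi_i(*)=q,\qquad
\varphi_i(e)=\begin{cases}1&\text{if }f_i\text{ accepts }e,\\ 2^{-R/2}&\text{otherwise.}\end{cases}$$

Their geometric mean is $q$ at the wildcard and $2^{-\nu(e)/2}$ at an entry $e$. Since $|E_j|\,2^{-R/2}\le q$, the values of $\varphi_i$ sum to at most $2(q+a_j(f_i))$. Hölder's inequality for $R$ functions now yields

$$q+\sum_{e\in E_j}2^{-\nu(e)/2}
=\sum_{e\in E_j\cup\{*\}}\prod_{i=1}^R\varphi_i(e)^{1/R}
\le2\prod_{i=1}^R\big(q+a_j(f_i)\big)^{1/R}.$$

Thus $\mathbb EP_j\le\mu_j$, where $\mu_j=16\prod_i(q+a_j(f_i))^{1/R}>0$.

By Markov's inequality, at least half of all $\sigma$ satisfy $\sum_jP_j(\sigma)/\mu_j\le2L$. For these $\sigma$, the inequality of arithmetic and geometric means and Equation 4 give

$$\prod_{j=1}^LP_j(\sigma)\le2^L\prod_{j=1}^L\mu_j=2^{5L}\prod_{i=1}^RW(f_i)^{1/R}\le2^{5L}\max_iW(f_i).$$

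This step does not require the $P_j$ to be independent. Inserting the bound into Equation 6, with $R/2=10L$, proves (b). ∎

*Proof of Theorem 3.* Run Algorithm 1. We show that the following three events hold together with positive probability.

**Event 1: no selected test has $L/8$ or more wildcards.** There are at most $(2^{L/2}+1)^L\le2^{L^2/2+L}$ tests. Each test with at least $L/8$ wildcards has weight at most $2^{-5L^2/8}$. The event thus fails with probability at most $2^{L-L^2/8}\le2^{-16}$.

**Event 2: every $f\in\mathcal G$ satisfies $W(f)\le2^{L+1}$.** A fixed classifier $f$ belongs to $\mathcal G$ with probability

$$\prod_{\tau\text{ accepted by }f}(1-w(\tau))\le \exp(-W(f)).$$

There are at most $2^{2^L}$ classifiers, so the event fails with probability at most $\exp(-2^L)$.

**Event 3: for every list $f_1,\dots,f_R\in\{0,1\}^{\mathcal X}$ with $\max_iW(f_i)\le2^{L+1}$, some admissible $\sigma$ satisfies $\mathcal N_\sigma\cap\mathcal T=\emptyset$.** The collection of these lists does not depend on $\mathcal T$. Fix one of them, and let $\Sigma$ be the set of admissible $\sigma$ with $w(\mathcal N_\sigma)\le1/4$. By Proposition 2(b),

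$$|\Sigma|\ge2^{R-1}-2^{L+2}\ge2^{R-2}.$$

Put

$$A=8^{-L}|\Sigma|\ge2^{17L-2},\qquad
\lambda_\tau=8^{-L}\,\big|\{\sigma\in\Sigma:\tau\in\mathcal N_\sigma\}\big|,\qquad
X=\sum_{\tau\in\mathcal T}\lambda_\tau .$$

Proposition 2(a) shows that $0\le\lambda_\tau\le1$. Moreover,

$$\mathbb EX=8^{-L}\sum_{\sigma\in\Sigma}w(\mathcal N_\sigma)\le A/4.$$

The tests are selected independently, and $\exp(\lambda)\le1+2\lambda$ on $[0,1]$. Consequently

$$\mathbb E\exp(X)\le\prod_\tau\big(1+2w(\tau)\lambda_\tau\big)\le \exp(A/2).$$

If $\mathcal T$ meets $\mathcal N_\sigma$ for every $\sigma\in\Sigma$, then $X\ge A$. By Markov's inequality this has probability at most $\exp(-A/2)$. There are at most $2^{R2^L}$ lists, so Event 3 fails with probability at most $\exp(20L\cdot2^L-2^{17L-3})$.

For $L\ge16$ the three failure probabilities sum to less than one. Fix an outcome in which all three events hold and all tests of weight $1$ are selected.

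A classifier that vetoes no block accepts a test without wildcards. That test has weight $1$ and is selected, which proves (i).

A classifier that vetoes at least $L/8$ blocks accepts only tests with at least $L/8$ wildcards. By Event 1 none of these is selected, which proves (ii).

Finally, let $f_1,\dots,f_R\in\mathcal G$. Events 2 and 3 provide an admissible $\sigma$ with $\mathcal N_\sigma\cap\mathcal T=\emptyset$. No $f_i$ accepts a selected test, so a selected test accepted by $g_\sigma$ would lie in $\mathcal N_\sigma$. Hence $g_\sigma\in\mathcal G$. As $\sigma$ is admissible, $g_\sigma$ is a Radon point of the list, which proves (iii). ∎

## Appendix A: Theory

### A.1 Proof of Theorem 4

**Parameters.** Let $L$ be the largest even integer with $22L+2\le r$. Define

$$t=\min\{k-2,L\},\qquad
m=\max\Big\{1,\Big\lfloor\frac{k}{4L}\Big\rfloor\Big\},$$

$$u=\Big\lfloor\frac{L}{6\operatorname{ld}(3t)}\Big\rfloor,\qquad
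s=ut,\qquad
n=\Big\lfloor\frac{sL}{12\ln L}\Big\rfloor .$$

We have $mt\ge k/8$. Indeed, if $k<8L$ then $t\ge k/8$, and otherwise $t=L$ and $m\ge k/(8L)$.

Since $1\le t\le L$ and $\operatorname{ld}(3t)\le2t$, we can choose $r_0$ independently of $k$ such that all $r\ge r_0$ satisfy

$$L\ge\max\{16,r/23\},\qquad
u\ge\frac{L}{12\operatorname{ld}(3t)}\ge1,\qquad
\frac L{24}\le s\le L^2,\qquad
2L\le n\le L^3.$$

**The sets $B_j$.** There are sets $B_1,\dots,B_L\subseteq\{1,\dots,n\}$, each of size at most $s$, such that

$$\text{any }L/2\text{ of them leave fewer than }L\text{ elements uncovered.} \tag{7}$$

To see this, let each $B_j$ consist of $s$ independent uniform draws. A fixed set of $L$ elements is missed by $L/2$ fixed sets with probability

$$(1-L/n)^{sL/2}\le\exp\big(-sL^2/(2n)\big)\le L^{-6L}.$$

There are at most $2^Ln^L\le2^LL^{3L}$ such choices, so Equation 7 holds with positive probability. Fix such sets and put $V=B_1\cup\dots\cup B_L$. Then

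$$|V|>n-L\ge\frac n2\ge\frac{sL}{48\ln L}. \tag{8}$$

**The class.** Let

$$\mathcal X=\{(j,S):1\le j\le L,\ S\subseteq B_j,\ |S|\le u\}.$$

The entries of $E_j$ are the sets $\{(j,S_1),(j,S_2),(j,S_3)\}\subseteq\mathcal X$ with $S_1,S_2,S_3$ pairwise disjoint. Any of the three sets may be empty.

Each $B_j$ has at most $(3s/u)^u=(3t)^u\le2^{L/6}$ subsets of size at most $u$. Hence $|E_j|\le2^{L/2}$ and $|\mathcal X|\le L2^{L/6}\le2^L$, so the block system is small. Let $\mathcal G$ be the class given by Theorem 3.

For $v\in V$, define $f_v\in\{0,1\}^{\mathcal X}$ by

$$f_v(j,S)=0\quad\Longleftrightarrow\quad v\in B_j\setminus S,$$

and put $\mathcal F=\mathcal G\cup\{f_v:v\in V\}$.

If $v\in B_j$, then $f_v$ vetoes block $j$, because three disjoint sets cannot all contain $v$. Together with Theorem 3(i), this shows that

$$\text{every member of }\mathcal F\text{ vetoes some block.} \tag{9}$$

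**The Radon number of $\mathcal F$ is at most $22L$.** A list with a repeated member has a Radon point. A Radon point of a sublist is also one of the whole list. Among $22L$ distinct members of $\mathcal F$, either $20L$ lie in $\mathcal G$, and Theorem 3(iii) applies, or $2L$ have the form $f_v$. It thus suffices to consider $(f_v)_{v\in U}$ for a set $U\subseteq V$ of size $2L$.

Let $J=\{j:|B_j\cap U|\ge2\}$. Then $|J|>L/2$. Otherwise some $L/2$ of the sets would together cover at most $L/2$ elements of $U$, contrary to Equation 7.

Choose $\sigma\in\{0,1\}^U$ uniformly. For $j\in J$, the set $B_j$ meets both sides with probability at least $1/2$. The fraction of $j\in J$ for which this happens lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. As $2^{2L}/3>2^{L+2}$, there is an admissible $\sigma$ for which at least $L/8$ of the sets $B_j$ meet both sides.

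Consider such a $B_j$ and elements $v,v'\in B_j\cap U$ on opposite sides. Here $Z(j,S)=(U\cap B_j)\setminus S$. By Equation 5, $g_\sigma(j,S)=1$ forces $S$ to contain $v$ or $v'$. Three pairwise disjoint sets cannot all do so. Hence $g_\sigma$ vetoes at least $L/8$ blocks and lies in $\mathcal G$ by Theorem 3(ii). It is the required Radon point.

**A long list without an aggregate of order $k$.** Take $m$ copies of each $f_v$, $v\in V$. Suppose this list is partitioned into $k$ groups whose hulls contain a common $f\in\mathcal F$.

Fix a block $j$. Define the *trace* $S_i$ of group $i$ as the set of $v\in B_j$ for which the group contains a copy of $f_v$. Call the trace *short* if $|S_i|\le u$. In that case every member of group $i$ equals $1$ at $(j,S_i)$, and Equation 3 gives $f(j,S_i)=1$.

Each element of $B_j$ lies in at most $m$ traces. The trace sizes thus sum to at most $mut$, so fewer than $mt$ groups have a trace that is not short. We claim that three groups have pairwise disjoint short traces.

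- If $m=1$, all traces are pairwise disjoint, and more than $k-t\ge2$ groups have short traces.
- If $m\ge2$, then $t=L$ and $k\ge4mL$, so more than $3mL$ groups have short traces. Pick one of them and discard it together with all groups whose traces meet its trace. This removes at most $1+u(m-1)\le mL$ groups. After doing so twice, a third group with a short trace remains.

It follows that $f$ accepts an entry of $E_j$. Since $j$ was arbitrary, this contradicts Equation 9.

By Equation 8 and the parameter bounds, the list has length

$$N=m|V|\ge\frac{mt\,uL}{48\ln L}\ge\frac{kL^2}{4608\,\ln L\cdot\operatorname{ld}(3t)}.$$

As $r/23\le L\le r$ and $3t\le\min\{k,r\}^2$, this is the claimed bound.

**Making the hypotheses distinct.** Add new inputs $z_1,\dots,z_N$. Let $\mathcal F'$ contain all members of $\mathcal F$, extended by zeros. For each $i$, let it also contain the $i$-th member of the list, extended by $1$ at $z_i$ and by $0$ at the other new inputs. These $N$ hypotheses are distinct. They have no aggregate of order $k$, because its restriction to $\mathcal X$ would be one for the original list.

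Now take any $22L+2$ distinct members of $\mathcal F'$. The restrictions of the first $22L$ to $\mathcal X$ have a partition with a Radon point $g\in\mathcal F$. Add one of the two remaining members to each side. Each side then has at least two distinct members, so at every new input one of them equals $0$. Thus $g$, extended by zeros, lies in both hulls. The Radon number of $\mathcal F'$ is at most $22L+2\le r$. ∎

### A.2 Proof of Proposition 5

The first statement is Jamison's [10]. Divide $r^2$ hypotheses into $r$ lists of length $r$. Let list $i$ have a Radon point $p_i$ with sides $A_i,A_i'$. Let $p$ be a Radon point of $p_1,\dots,p_r$ with sides $I,J$. Then $p$ lies in the hull of each of the four disjoint groups

$$\bigcup_{i\in I}A_i,\qquad\bigcup_{i\in I}A_i',\qquad\bigcup_{i\in J}A_i,\qquad\bigcup_{i\in J}A_i'.$$

Hence $r_4\le r^2$. Merging two groups shows $r_3\le r_4$.

For the second statement we use two classical results.

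- *Levi's theorem* [13]. If the Radon number is at most $r$, a finite family of convex sets has a common point whenever every subfamily of at most $r-1$ sets has one.
- *The $\varepsilon$-net theorem* [2]. There is an absolute constant $C_0$ with the following property. For a set system of VC dimension at most $d$ on a finite set, where $d\geq1$, and for $0<\varepsilon\le1/2$, a sample of $\lceil C_0(d/\varepsilon)\operatorname{ld}(1/\varepsilon)\rceil$ independent uniform draws meets all sets of relative size at least $\varepsilon$ with probability at least $1/2$.

Let $b=\lceil C_0r^2\operatorname{ld}r\rceil$ and $N=2kb$, and take $f_1,\dots,f_N\in\mathcal F$. Any $r-1$ index sets of size greater than $(1-1/r)N$ share an index. By Levi's theorem, some $f\in\mathcal F$ lies in the hull of every sublist of length greater than $(1-1/r)N$. By Equation 3, each set

$$H_x=\{i:f_i(x)=f(x)\}$$

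therefore has at least $N/r$ elements.

The system of all sets $\{i:f_i(x)=y\}$, with $x\in\mathcal X$ and $y\in\{0,1\}$, has VC dimension less than $r$. Indeed, $r$ shattered indices would give a list with no Radon point. A uniformly random $b$-subset can be coupled to contain $b$ independent uniform draws. It thus meets every $H_x$ with probability at least $1/2$, in which case its hull contains $f$.

Partition the indices uniformly into $2k$ groups of size $b$. The expected number of groups whose hull contains $f$ is at least $k$, so some partition has $k$ such groups. Adding the remaining indices to one of them makes $f$ an aggregate of order $k$. ∎
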